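# Calibrated Optimism: A Sharp Threshold for Trusting the Link Costs Learned by Backpressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the link cost estimates that a queueing network accumulates under the Drift Plus Optimistic Penalty (DPOP) policy of Chadaga and Modiano. Earlier measurements determine which links are measured next, so ordinary confidence intervals need not be valid. We show that their validity is decided by the parameter $\nu$ that weighs cost against backlog. Over a horizon $T$, the intervals are asymptotically exact on every multi-commodity network, uniformly over costs and arrivals, if and only if $\nu\gg\sqrt{T/\log T}$. Above this threshold, noise has a vanishing relative effect on the usage of every link, even when that usage is random in order of magnitude. At or below it, a queue can permanently store the sign of an estimation error, and coverage can be arbitrarily low. Finally, we identify the flow that DPOP selects when several flows have minimum cost.

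## I. Introduction

Backpressure [2] and its drift-plus-penalty extension [3] use queue backlogs as prices to route traffic. When costs are unknown, queue-based control can be combined with optimistic estimates, as was done for parallel servers in [4]. For multi-hop networks, Chadaga and Modiano [1] introduced DPOP and proved that its regret is $O(\sqrt T\log T)$ with $\nu=\sqrt T$.

A run of DPOP also produces a table of average link costs, which an operator may use to compare routes or plan upgrades. The regret bound does not say whether the usual error bars on this table are correct. The confidence bounds inside the policy are safe, but they are wider by a factor of order $\sqrt{\log T}$.

For bandits without queues, the standard approach to this question is the condition of Lai and Wei [5], which asks that sample counts be asymptotically deterministic. It was established for the upper-confidence-bound algorithm in [6]–[8], and has since been extended to LinUCB [9] and to optimistic Thompson sampling [10]. Non-normal limits arise in batched bandits [11] and under ordinary Thompson sampling [12]. The closest work to ours is that of Han, Khamaru and Zhang [8], from whom we take the idea of comparing with a noiseless run.

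Those arguments do not cover DPOP. There is no common index that all links approach, and the counts need not be asymptotically deterministic. Moreover, the queues remember past decisions, so a brief disturbance may have a lasting effect. Sensitivity bounds are known for max-weight dynamics [13], but without estimates that feed back into the weights.

In this paper, we determine when the memory of the queues corrupts the estimates. We obtain the following results.

- For $\nu\gg\sqrt{T/\log T}$, we show that every link count stays within a factor $1+o(1)$ of its noiseless value, for all costs and all arrival sequences. Ordinary confidence intervals are then asymptotically exact. This covers the tuning of [1].
- We show that the threshold is sharp. For $\nu=O(\sqrt{T/\log T})$, coverage can be arbitrarily low, even with constant arrivals strictly inside the stability region.
- We show that, among minimum-cost flows, DPOP selects the one that maximizes the capacity-weighted sum of the square roots of the link utilizations.

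Section II gives the model, and Section III compares DPOP with its noiseless run. Section IV establishes the threshold, Section V studies link utilization, and Section VI concludes.

## II. Problem Formulation

*a) Network and Traffic Model:* The network is a loopless directed graph with node set $\mathcal N$ and $m$ links, where parallel links are allowed. Link $e$ has integer capacity $u_e\ge1$, and $U:=\sum_eu_e$. Packets destined to node $k$ form commodity $k$. Their backlog at node $i$ at the start of slot $t$ is $Q_{ik}(t)$, with $Q_{kk}(t)=0$ and $Q(1)=0$.

The arrivals $a(t)$ form an arbitrary sequence of nonnegative integer vectors. Random arrivals that are independent of the noise are covered by conditioning.

*b) Cost Structure:* Link $e$ has cost $c_e\in[0,C_{\max}]$, and its $j$-th observation is $c_e+\eta_e(j)$. The noise variables are independent, centered and $\sigma$-sub-Gaussian. On link $e$ they have a fixed law with variance $\sigma_e^2>0$. We write $M_e(n):=\sum_{j\le n}\eta_e(j)$.

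Each link is observed once at time $0$ and once in every slot in which it is active. Let $N_e(t)\in[1,t]$ be the number of observations before slot $t$, and let $\bar c_e(t)$ be their average.

*c) The DPOP Policy:* Fix $\beta>0$. With the choice $\delta=T^{-2\sigma^2/\beta}$ of [1], the optimistic estimates are
$$\hat c_e(t):=\bar c_e(t)-\sqrt{L_t/N_e(t)},\qquad L_t:=\beta\log(t/\delta)=\beta\log t+2\sigma^2\log T .$$
The maximization that defines DPOP separates over links. Link $e=(i,j)$ has activity indicator
$$b_e(t):=\mathbf 1\{W_e(t)>\nu\hat c_e(t)\},\qquad W_e(t):=\max_{k\in\mathcal N}\big(Q_{ik}(t)-Q_{jk}(t)\big).\tag{1}$$
Taking $k=j$ shows that $W_e\ge0$. Hence a link with a negative estimate is always active.

An active link plans to send $u_e$ packets of a maximizing commodity. A queue that cannot supply all its planned transmissions is emptied, and dummy packets fill the remainder. Ties and shortages are resolved by any fixed rule. Thus
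$$Q(t+1)=Q(t)+v(t)+a(t),$$
where $v(t)$ records the movement of real packets and ranges over a finite set determined by the network.

*Objective:* For a nonzero $w\in\mathbb R^m$, such as the indicator of a link or of a route, define
$$Z_w:=\frac{\sum_ew_e(\bar c_e(T)-c_e)}{\big(\sum_ew_e^2\sigma_e^2/N_e(T)\big)^{1/2}} .$$
The ordinary 95% interval for $w\cdot c$ covers its target when $|Z_w|\le1.96$. A tuning $\nu=\nu(T)$ is *calibrated* on a network, with its given noise laws, if
$$\lim_{T\to\infty}\ \sup_{c,\,a,\,w,\,x}\big|\mathbb P[Z_w\le x]-\Phi(x)\big|=0,$$
where $\Phi$ is the standard normal distribution function. We seek all tunings $\nu\to\infty$ that are calibrated on every network.

## III. Comparison with the Noiseless Run

The *noiseless run* uses the same costs, arrivals and parameters, but every observation equals the true cost. Unlike the oracle policy in [1], it keeps the exploration bonus. We mark its variables with primes. Define
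$$\epsilon_0:=2\sqrt{\frac{\log\log T}{\log T}},\qquad \epsilon:=\epsilon_0+\frac1\nu\sqrt{\frac{T}{2\sigma^2\log T}},$$
and the event
$$\mathcal G:=\big\{|M_e(j)|\le\sigma\sqrt{8j\log\log T}\ \text{ for all } e\text{ and all } j\le T\big\}.$$

**Theorem 1** *(Insensitivity to Noise).* Suppose that $\nu\gg\sqrt{T/\log T}$, so that $\epsilon\to0$. There is a constant $C$, depending only on the graph and its capacities, with the following property. For all large $T$, on $\mathcal G$, and simultaneously for all costs and arrival sequences,
$$\max_{e,\ t\le T}\left|\frac{N_e(t)}{N'_e(t)}-1\right|\le C\epsilon^{2^{-m}} .$$
With the same uniformity, $\max_{t\le T}\|Q(t)-Q'(t)\|=o\big((\nu^2\log T)^{1/3}\big)$.

The proof is a drift argument for the difference between the runs. The difficulty is that errors on heavily used links can be much larger than the entire count of a rarely used link. We therefore remove heavily used links from the Lyapunov function, and modify its quadratic part so that they cannot increase it on their own.

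We need four lemmas, which are proved in Appendices A to D. The first expresses noise as a small relative change in the bonus.

**Lemma 1** *(Noise Bound).* We have $\mathbb P[\mathcal G]=1-O(1/\log T)$. On $\mathcal G$, for all $e$ and $t\le T$,
$$\hat c_e(t)=c_e-(1+\xi_e(t))\sqrt{L_t/N_e(t)},\qquad|\xi_e(t)|\le\epsilon_0 .\tag{2}$$

**Lemma 2** *(Exchange Inequality).* In every slot, $z:=Q-Q'$ and $g:=v-v'$ satisfy
$$g\cdot z+\nu\sum_eu_e(b_e-b_e')(\hat c_e-\hat c_e')\le2U^2 .$$

We measure the distance between two counts by
$$S(x,y):=\frac{(\sqrt x-\sqrt y)^2}{\sqrt{\max\{x,y\}}}.$$

**Lemma 3** *(Count Drift).* Let $x,y\ge1$, $b,b'\in\{0,1\}$ and $|\xi|,|\xi'|\le\epsilon\le1$. With $\phi(x):=3\epsilon x^{-1/2}+x^{-3/2}$,
$$S(x+b,y+b')-S(x,y)\le(b-b')\left(\frac{1+\xi'}{\sqrt y}-\frac{1+\xi}{\sqrt x}\right)+b\,\phi(x)+b'\phi(y).$$

The last lemma is a Lyapunov-function form of the boundedness phenomenon known for the perceptron [14] and for successive projections [15].

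**Lemma 4** *(Backlog Drift).* For every finite set $\mathcal D$ of vectors, there are a constant $K$ and functions $V_\rho\ge0$, defined for $\rho\ge1$ and nonincreasing in $\rho$, such that for all $z$ and all $g\in\mathcal D$:

- (a) $\|z\|^2-K\rho^2\le V_\rho(z)\le\|z\|^2$;
- (b) $V_\rho(z+g)-V_\rho(z)\le2g\cdot z+K\rho$;
- (c) $V_\rho(z+g)\le V_\rho(z)$ whenever $g\cdot z\le\rho$.

Property (c) is what the usual quadratic function lacks, since its drift bound loses a constant in every slot.

*Proof of Theorem 1:* We work on $\mathcal G$. The arrivals cancel, so $z(t+1)=z(t)+g(t)$. We apply Lemma 4 to the set of all possible values of $g$. Put $\omega_t:=\nu\sqrt{L_t}$, which is nondecreasing and at least $\sqrt T/\epsilon$. By (2),
$$\nu(\hat c_e-\hat c'_e)=\omega_t\Delta_e,\qquad\Delta_e:=\frac1{\sqrt{N'_e}}-\frac{1+\xi_e}{\sqrt{N_e}} .$$

*Step 1: Retiring links.* Let $\gamma:=\epsilon^{2^{1-m}}\ge\epsilon$. Fix a scale $n\ge\epsilon^{-2}$, so that $\gamma\sqrt n\ge1$. Define $n_0:=\infty$ and $n_r:=n\gamma^{\,2-2^{m-r+1}}$ for $1\le r\le m$. These levels decrease to $n_m=n$ and satisfy
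$$\epsilon\sqrt{n_1}=\gamma\sqrt n,\qquad n_{r+1}/\sqrt{n_r}=\gamma\sqrt n\quad(1\le r<m).\tag{3}$$

Initially all links are *live*, and the number $r$ of *retired* links is zero. At the start of each slot, as long as some live link has $\max\{N_e,N_e'\}\ge n_{r+1}$, we retire one such link and increase $r$ by one. With the current value of $r$, define
$$\rho:=2U^2+\frac{4U\omega_t}{\sqrt{n_r}},\qquad H:=\frac{V_\rho(z)}{2\omega_t}+\sum_{e\text{ live}}u_eS(N_e,N'_e).$$
Initially $H=0$. Both $\rho$ and $\omega_t$ are nondecreasing, so neither updating them nor retiring a link can increase $H$.

We prove two claims together by induction over time:

- (i) $H\le C_1\gamma\sqrt n$, where $C_1$ depends only on the graph and its capacities;
- (ii) both counts of every retired link are at least $n_r/4$.

*Step 2: Drift in one slot.* Under (ii), every retired link has $|\Delta_e|\le4/\sqrt{n_r}$. Lemma 2 then gives
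$$g\cdot z+\omega_t\sum_{e\text{ live}}u_e(b_e-b'_e)\Delta_e\le\rho .\tag{4}$$
If no live link is active in either run, then $g\cdot z\le\rho$, and $H$ does not increase by Lemma 4(c). Otherwise, Lemma 3, Lemma 4(b) and (4) bound its increase by
$$\Big(1+\frac K2\Big)\frac{\rho}{\omega_t}+\sum_{e\text{ live}}u_e\big(b_e\phi(N_e)+b'_e\phi(N'_e)\big).$$
Every count $x\le T$ satisfies $1/\omega_t\le\epsilon/\sqrt x$. Hence the increase is covered by charging
$$C\big(\epsilon x^{-1/2}+x^{-3/2}+n_r^{-1/2}\big)$$
to each activation of a live link in either run, where $x$ is that link's count in that run.

*Step 3: Summing the charges.* In each run, a link is charged at most once at each count $x<n_1$. It is charged fewer than $n_{r+1}$ times while exactly $r$ links are retired. By (3),
$$H\le C\Big(\epsilon\sqrt{n_1}+1+\sum_{r=1}^{m-1}\frac{n_{r+1}}{\sqrt{n_r}}\Big)\le C_1\gamma\sqrt n .$$
This proves (i) as long as (ii) has held in all earlier slots.

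Now suppose that a link with counts $x\ge y$ is about to become the $r$-th retired link. Then $x\ge n_r\ge n$, and (i) gives
$$\big(1-\sqrt{y/x}\big)^2=S(x,y)/\sqrt x\le C_1\gamma\le1/4$$
for large $T$. Thus $y\ge n_r/4$. Counts only increase and later levels are smaller, so (ii) persists. This completes the induction.

*Step 4: Choosing the scale.* Fix $e$ and $t$, and let $x\ge y$ be the two counts of $e$ at time $t$. If $x\ge\epsilon^{-2}$, take $n=2x$. Then $e$ is still live at time $t$, so $(1-\sqrt{y/x})^2\le\sqrt2C_1\gamma$. This is the required bound, since $\sqrt\gamma=\epsilon^{2^{-m}}$.

If $x<\epsilon^{-2}$, then $x=o(\log T)$. By (2), both estimates of $e$ have been negative throughout. The link has therefore always been active in both runs, and $x=y$.

For the backlogs, take $n=(\omega_T/\gamma)^{2/3}$, which exceeds $\epsilon^{-2}$ for large $T$. Lemma 4(a) and (i) give
$$\|z\|^2\le C\big(\omega_T\gamma\sqrt n+1+\omega_T^2/n\big)=O\big(\gamma^{2/3}\omega_T^{4/3}\big).$$
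Since $\gamma\to0$ and $\omega_T^2=O(\nu^2\log T)$, the second assertion follows. ∎

## IV. Calibration Analysis

### A. Above the Threshold

**Theorem 2** *(Calibration).* Every tuning $\nu\gg\sqrt{T/\log T}$ is calibrated on every network. This remains true if the variances in $Z_w$ are replaced by sample variances.

*Proof:* We use Anscombe's argument [16]. It suffices to show that $Z_w$ is asymptotically standard normal along an arbitrary sequence of costs, arrivals and vectors $w$, indexed by $T$.

The numbers $n_e:=N_e'(T)$ are deterministic. They tend to infinity, because a link is active in the noiseless run whenever its count is below $L_1/C_{\max}^2$. By Theorem 1, $N_e(T)/n_e\to1$ in probability. Kolmogorov's maximal inequality then gives $M_e(N_e(T))-M_e(n_e)=o_P(\sqrt{n_e})$. Therefore
$$Z_w=\sum_e\alpha_e\frac{M_e(n_e)}{\sigma_e\sqrt{n_e}}+o_P(1),$$
where $\alpha$ is the deterministic unit vector in the direction $(w_e\sigma_e/\sqrt{n_e})_e$. The $m$ normalized sums are independent and asymptotically standard normal, which proves the first claim. The sample variances are consistent by the strong law of large numbers, since $N_e(T)\to\infty$ in probability. ∎

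The theorem needs no gap between route costs and no stationarity. It also holds in overload.

### B. At and Below the Threshold

In rule (1), one packet of backlog is worth $1/\nu$ in cost, while the smallest bonus has order $\sqrt{\log T/T}$. The threshold is the point at which these two quantities meet. We now show that it is not an artifact of the proof.

**Theorem 3** *(Loss of Coverage).* Suppose that $\nu\to\infty$ and $\nu=O(\sqrt{T/\log T})$ along a sequence of horizons. For any $x,\zeta>0$, there are a network with one destination, Gaussian noise, constant arrivals strictly inside its stability region, a nonzero $w\in\{0,1\}^m$, and costs depending on $T$, such that along this sequence
$$\limsup_{T\to\infty}\ \mathbb P\big[|Z_w|\le x\big]<\zeta .$$

*Proof:* We build a three-node network in which two estimates race to cross a level, and a queue records the winner. In every slot, four packets arrive at node $s$ and six at node $o$, all destined to $d$. The noise is Gaussian with variance $\sigma^2$, and the links are as follows.

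| Link | Endpoints | Capacity | Cost |
|---|---|---|---|
| 1 | $s\to d$ | 1 | $4/\nu+\sqrt{L_n/n}$ |
| 2 | $s\to d$ | 3 | $4/\nu+\sqrt{L_n/n}$ |
| 3 | $s\to o$ | 4 | $0$ |
| 4 | $o\to d$ | 10 | $0$ |

Here $n:=\lceil\theta T\rceil$. To choose $\theta$, let $A$ be an upper bound on $\nu\sqrt{2L_T/T}$, and fix $\theta\in(1/2,1)$ with $A(1-\sqrt\theta)\le1/2$. The costs lie in $[0,C_{\max}]$ for large $T$. The network can carry the rates $(5,7)$, so the rates $(4,6)$ are interior.

*Queue dynamics.* We work on $\mathcal G$ with $T$ large. Links 3 and 4 have negative estimates and are always active. All links are active in slot 1. Since $L_t/t$ is decreasing, we have $L_t/N_e(t)\ge L_n/T$. Hence (2) gives, for $e=1,2$ and all $t\le T$,
$$\nu\hat c_e(t)\le4+A\big(1-(1-\epsilon_0)\sqrt\theta\big)<5 .$$
Call link $e\in\{1,2\}$ *high* when $\nu\hat c_e\ge4$. The backlog $q:=Q_{sd}$ equals 4 in slot 2, and then moves as follows.

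- From $q=4$, exactly the high links are idle. The next state is 4 if neither is high, 5 if only link 1 is high, 7 if only link 2 is high, and 8 if both are high.
- From $q=5$, links 1 and 2 are active, and the next state is 5.
- From $q\in\{7,8\}$, links 1, 2 and 3 are active and empty the queue, and the next state is 4.

To verify the role of link 3, note that $6\le Q_{od}\le10$ from slot 2 onward. So link 3 carries no real packets in states 4 and 5. States 7 and 8 are entered only from state 4, so in those states $Q_{od}=6<q$.

State 5 is absorbing and samples link 1 in every slot. The cycle $4,8,4,8,\dots$ samples it in every second slot. The following lemma, proved in Appendix E, says which of these occurs.

**Lemma 5** *(Race).* Let $\tau:=1$ if $M_1(n)>M_2(n)$, and $\tau:=(1+\theta)/2$ otherwise. Then $N_1(T)/T-\tau\to0$ in probability.

*Limit law.* Let $B_1,B_2$ be independent standard Brownian motions, and now define $\tau$ by the same rule from $B_1(\theta)$ and $B_2(\theta)$. Lemma 5 and Donsker's theorem give
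$$\Big(\frac{\sqrt T}{\sigma}\big(\bar c_1(T)-c_1\big),\ \frac{N_1(T)}T\Big)\ \Rightarrow\ \Big(\frac{B_1(\tau)}\tau,\ \tau\Big).$$
The value of $\tau$ is determined at time $\theta<\tau$. Hence
$$\mathbb E\Big[\frac{B_1(\tau)}\tau\Big]=\mathbb E\Big[\frac{B_1(\theta)}\tau\Big]=\frac{1-\theta}{1+\theta}\ \mathbb E\big[B_1(\theta)\mathbf 1\{B_1(\theta)<B_2(\theta)\}\big]<0 .$$

Finally, take $J$ copies of the network that share the destination $d$, and let $w$ indicate the $J$ copies of link 1. Lemma 5 applies to each copy, and their noises are independent. Thus
$$Z_w\ \Rightarrow\ \frac{\sum_{i=1}^JB_1^{(i)}(\tau_i)/\tau_i}{\big(\sum_{i=1}^J1/\tau_i\big)^{1/2}},$$
with independent and identically distributed terms. By the law of large numbers, the right side tends to $-\infty$ in probability as $J\to\infty$. A large fixed $J$ proves the theorem. ∎

Theorems 2 and 3 together answer the question of Section II.

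**Corollary 1** *(Sharp Threshold).* A tuning $\nu\to\infty$ is calibrated on every network if and only if $\nu\sqrt{\log T/T}\to\infty$.

The value $\nu=\sqrt T$, chosen in [1] to balance two regret terms, clears the threshold by only a factor $\sqrt{\log T}$.

Calibration also has a price in backlog. Consider one link of capacity $u$ and fixed cost $c>0$, fed by one packet per slot. On $\mathcal G$, its estimate exceeds $c/2$ after $O(\log T)$ activations, and each later activation leaves at least $\nu c/2-u$ packets behind. The final backlog is therefore $\Omega(\min\{\nu,T\})$. No tuning that is calibrated on every network can keep it at $O(\sqrt{T/\log T})$.

## V. Link Utilization

The widths of the intervals are determined by the counts. To describe them, we now fix the costs and assume that the arrivals are bounded and i.i.d. over slots, with mean $\lambda$.

Let $(D\mu)_{ik}$ denote the net outflow of commodity $k$ from node $i\ne k$ under a flow $\mu$. The static problem of [1] is
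$$\mathcal P:\quad\min\sum_{e,k}c_e\mu_{ek}\quad\text{subject to}\quad D\mu\ge\lambda,\quad\mu\ge0,\quad\sum_k\mu_{ek}\le u_e .$$
We assume that it is feasible. The utilization of a flow is $y_e:=\sum_k\mu_{ek}/u_e$. Let $\mathcal Y$ be the polytope of utilizations of optimal flows. The strictly concave function
$$\Psi(y):=\sum_eu_e\sqrt{y_e}$$
has a unique maximizer $y^*$ on $\mathcal Y$.

**Theorem 4** *(Selected Flow).* If $\sqrt{T/\log T}\ll\nu\ll\sqrt{T\log T}$, then $N_e(T)/T\to y_e^*$ in probability for every link $e$.

We prove this in Appendix F. The square root has infinite slope at zero, so every link that is used by some optimal flow receives a linear number of samples.

The selection favors long routes. Take two disjoint routes with $h_1$ and $h_2$ hops, unit capacities, positive link costs, equal total cost, and $0<\lambda\le1$. Maximizing $h_1\sqrt{y_1}+h_2\sqrt{y_2}$ subject to $y_1+y_2=\lambda$ gives $y_1:y_2=h_1^2:h_2^2$. A three-hop route thus takes 90% of the traffic when it competes with a direct link of the same cost.

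On links with $y^*_e=0$, the counts can remain random. Consequently, Theorem 2 could not have been obtained by verifying the Lai–Wei condition.

**Proposition 1** *(Random Counts).* Take two parallel unit-capacity links with costs $0$ and $c>0$. Let the arrivals be $0$ or $2$ with equal probability, and let $\nu=\sqrt T$. For some $C$, both $\{N_2(T)\le C\log T\}$ and $\{N_2(T)\ge\sqrt T\}$ have probability bounded away from zero for large $T$.

*Proof:* Let $\Sigma_t:=\sum_{s\le t}(a(s)-1)$, and work on $\mathcal G$. Link 1 is always active, so Lindley's recursion gives $Q(t)\le1+2\max_{s\le T}|\Sigma_s|$. If this maximum is at most $c\sqrt T/5$, then $Q<\nu c/2$ throughout. Link 2 is then active only when $\hat c_2<c/2$, so $N_2(T)=O(\log T)$ by (2).

On the other hand, both links are active when $Q>\nu c$, so $Q\le\nu c+2$ always. If $\Sigma_{T-1}\ge(c+2)\sqrt T$, then link 2 must have carried at least $\sqrt T$ packets. By Donsker's theorem, both conditions on $\Sigma$ have positive limiting probability. ∎

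## VI. Conclusion

We asked when the costs learned by DPOP can be analyzed as if the sample sizes had been fixed in advance. This is valid on every network, uniformly over costs and arrivals, exactly when $\nu\gg\sqrt{T/\log T}$. We also identified the minimum-cost flow that the policy selects.

The results are asymptotic for a fixed network. The rate in Theorem 1 is slow, and we do not claim that it is optimal. The construction in Theorem 3 uses deterministic arrivals and costs that vary with the horizon. It remains open whether a smaller $\nu$ suffices for fixed costs, or when every queue receives random arrivals.

## Appendix A: Proof of Lemma 1 (Noise Bound)

The maximal inequality for sub-Gaussian sums gives, for each $i\ge0$,
$$\mathbb P\Big[\max_{j\le2^{i+1}}|M_e(j)|>\sigma\sqrt{8\cdot2^i\log\log T}\Big]\le\frac2{(\log T)^2}.$$
A union bound over $e$ and $i\le\log_2T$ proves the first claim. Equation (2) holds with $\xi_e=-M_e(N_e)/\sqrt{N_eL_t}$. Since $L_t\ge2\sigma^2\log T$, we have $|\xi_e|\le\epsilon_0$ on $\mathcal G$. ∎

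## Appendix B: Proof of Lemma 2 (Exchange Inequality)

Let $s_e\le u_eb_e$ be the number of real packets sent on $e$. If $s_e<u_eb_e$, then the sending queue holds fewer than $U$ packets, so $W_e<U$. Hence
$$-v\cdot Q=\sum_es_eW_e\ge\sum_eu_eb_eW_e-U^2.\tag{5}$$
Since $W'_e$ is a nonnegative maximum over commodities, we also have $-v\cdot Q'\le\sum_eu_eb_eW'_e$. Together, these give
$$v\cdot z\le U^2-\sum_eu_eb_e(W_e-W_e').$$
Adding the same inequality with the runs interchanged,
$$g\cdot z\le2U^2-\sum_eu_e(b_e-b'_e)(W_e-W'_e).$$
By (1), $(b_e-b'_e)(W_e-W'_e)\ge\nu(b_e-b'_e)(\hat c_e-\hat c'_e)$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3 (Count Drift)

The function $S$ is symmetric and continuously differentiable. Its derivative $\partial_xS$ equals $y^{-1/2}-x^{-1/2}$ for $x\le y$, and $(x-y)/(2x^{3/2})$ for $x\ge y$. By the convexity of $x^{-1/2}$, in both cases
$$\partial_xS\le y^{-1/2}-x^{-1/2},\qquad\text{and also}\qquad\partial_xS\le x^{-1/2}.\tag{6}$$
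The first bound and symmetry give $\partial_xS+\partial_yS\le0$. This settles the case $b=b'$.

By symmetry, it remains to treat $(b,b')=(1,0)$. Integrating (6) shows that $S(x+1,y)-S(x,y)$ is at most $y^{-1/2}-x^{-1/2}+x^{-3/2}$, and also at most $x^{-1/2}$. Averaging these bounds with weights $1-\epsilon$ and $\epsilon$ gives
$$S(x+1,y)-S(x,y)\le\frac{1-\epsilon}{\sqrt y}-\frac{1+\epsilon}{\sqrt x}+\phi(x),$$
which implies the claim. ∎

## Appendix D: Proof of Lemma 4 (Backlog Drift)

We may assume that $\mathcal D$ contains a nonzero vector. Let $F$ range over the subspaces spanned by subsets of $\mathcal D$, including $\{0\}$, and let $p$ be their largest dimension. Write $P_F$ for the orthogonal projection onto $F^\perp$.

Let $\Gamma:=\max_{g\in\mathcal D}\|g\|$. Let $\chi>0$ be the least value of $\|P_Fg\|$ over all $F$ and $g\in\mathcal D\setminus F$. Choose $0=\kappa_0<\dots<\kappa_p$ recursively so that
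$$\chi\sqrt{\kappa_{j+1}-\kappa_j}>1+\Gamma^2+\Gamma\sqrt{\kappa_j},\tag{7}$$
and define
$$V_\rho(z):=\max_F\Big\{\|P_Fz\|^2-\rho^2(\kappa_p-\kappa_{\dim F})\Big\}.$$
This function is nonincreasing in $\rho$ and at most $\|z\|^2$. The choice $F=\operatorname{span}\mathcal D$ shows that it is nonnegative, and the choice $F=\{0\}$ completes (a).

Let $F$ attain the maximum at $y:=z+g$, and put $j:=\dim F$. Using the same subspace at $z$,
$$V_\rho(y)-V_\rho(z)\le\|P_Fy\|^2-\|P_F(y-g)\|^2\le2g\cdot P_Fy .\tag{8}$$
Comparing $F$ with $\{0\}$ at $y$ gives $\|y-P_Fy\|\le\rho\sqrt{\kappa_j}$. Since $\rho\ge1$,
$$g\cdot P_Fy\le g\cdot z+\rho\big(\Gamma^2+\Gamma\sqrt{\kappa_j}\big).\tag{9}$$
Inequalities (8) and (9) prove (b).

For (c), suppose that $g\cdot z\le\rho$. If $g\in F$, the right side of (8) is zero. Otherwise, comparing $F$ with $F+\mathbb Rg$ at $y$ gives
$$\frac{(g\cdot P_Fy)^2}{\|P_Fg\|^2}\ge\rho^2(\kappa_{j+1}-\kappa_j).$$
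By (7), $|g\cdot P_Fy|$ then exceeds the right side of (9). Hence $g\cdot P_Fy<0$, and (8) proves (c). ∎

## Appendix E: Proof of Lemma 5 (Race)

We work on $\mathcal G$. Let $\ell:=\lceil nL_n^{-1/4}\rceil$ and $I:=[n-\ell,n+4\ell]$. Both $\epsilon_0$ and $\max_{T/4\le t\le T}|L_t/L_n-1|$ are $o(\ell/n)$. Thus (2) and the monotonicity of $L_t/t$ give two facts for large $T$. No link is high in a slot $t\le n-\ell$, and a link with count at least $n+\ell$ is high.

Let $t_0$ be the first slot in which a link is high. Then $n-\ell<t_0\le n+\ell$, and in that slot $q=4$ and $N_1=N_2=t_0$. Neither link is ever idle in two consecutive slots. Hence both links are high in every slot after $I$.

Put $G_e:=M_e(n)/\sqrt n$ and $f(j):=\sqrt{L_n}\,(1-\sqrt{n/j})$. The function $f$ is increasing and concave, and $f(j+1)-f(j)=o(1)$ uniformly for $j\ge n/2$. For $t\in I$, both counts are $n+O(\ell)$, and $\sqrt{L_t}-\sqrt{L_n}=o(1)$. Kolmogorov's inequality therefore gives, uniformly over $t\in I$,
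$$Y_e(t):=\sqrt n\,\big(\hat c_e(t)-4/\nu\big)=f(N_e(t))+G_e+o_P(1).\tag{10}$$
Link $e$ is high exactly when $Y_e\ge0$. The difference $G_1-G_2$ has a fixed continuous law, so its absolute value dominates the error terms with probability tending to one. The conclusions below hold with such probability.

*Case $G_1>G_2$.* Since $Y_1(t_0-1)<0$, (10) gives $Y_1(t_0)\le o_P(1)$. Hence $Y_2(t_0)\le G_2-G_1+o_P(1)<0$. Only link 1 is high at $t_0$, so the queue enters state 5 and $N_1(T)=T-1$.

*Case $G_1<G_2$.* Some link is high at $t_0$, so $f(t_0)\ge-G_2-o_P(1)$. Suppose that link 1 is high at some $t\in I$. Then $t\ge t_0$ and $f(t)\ge f(N_1(t))\ge-G_1-o_P(1)$. Since $N_2(t)\ge(t_0+t-1)/2$, concavity gives
$$Y_2(t)\ge\frac{f(t_0)+f(t)}2+G_2-o_P(1)\ge\frac{G_2-G_1}2-o_P(1)>0 .$$
Thus link 1 is never the only high link, and state 5 is never entered. From its first visit to state 4 after $I$, the queue alternates between 4 and 8. Hence $N_1(T)=n+(T-n)/2+O(\ell)$. ∎

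## Appendix F: Proof of Theorem 4 (Selected Flow)

All expectations here are conditional on $\mathcal G$, which is independent of the arrivals. Constants may depend on the instance. Define
$$X_e(t):=\sum_{s\le t}b_e(s),\qquad R(t):=\sum_eu_ec_e\big(X_e(t)-ty^*_e\big),\qquad\Psi^*:=\Psi(y^*).$$

*Step 1: Drift.* Let $\mu^*$ be an optimal flow with utilization $y^*$. Then $Q\cdot\lambda\le Q\cdot D\mu^*\le\sum_eu_ey_e^*W_e$. By (1), $(b_e-y^*_e)(W_e-\nu\hat c_e)\ge0$. Combining these with (5),
$$Q\cdot(v+\lambda)\le U^2-\nu\sum_eu_e(b_e-y_e^*)\hat c_e .$$
We sum the resulting drift bound for $\|Q\|^2/2$, substitute (2), and use $\sum_{s\le t}b_e(s)/\sqrt{N_e(s)}\le2\sqrt{X_e(t)}$. For $t\le T$, this gives
$$\mathbb E\Bigg[\frac{\|Q(t+1)\|^2}{2\nu}+R(t)+(1-\epsilon_0)\sum_{s\le t}\sum_e\frac{u_ey_e^*\sqrt{L_s}}{\sqrt{N_e(s)}}\Bigg]\le\frac{CT}\nu+2(1+\epsilon_0)\sqrt{L_T}\ \mathbb E\,\Psi(X(t)).\tag{11}$$

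*Step 2: Limits are optimal flows.* Let $\bar\mu(t)$ be the average flow over the first $t$ slots, where dummy packets on a link $(i,j)$ are counted as commodity $j$. Its utilization is $X(t)/t$. Counted in this way, dummy packets can only increase $D\bar\mu$, so
$$tD\bar\mu(t)\ge\sum_{s\le t}a(s)-Q(t+1).\tag{12}$$
Let $p\ge0$ be an optimal multiplier for the constraint $D\mu\ge\lambda$ in $\mathcal P$. Duality and (12) give
$$R(t)\ge p\cdot\Big(\sum_{s\le t}(a(s)-\lambda)-Q(t+1)\Big).\tag{13}$$
Completing the square,
$$\mathbb E\big[\|Q(t+1)\|^2/(4\nu)+R(t)\big]\ge-\nu\|p\|^2.\tag{14}$$
The right side of (11) is $O(\sqrt{T\log T})$. Hence (11) and (14) give $\mathbb E\|Q(t+1)\|=o(T)$, and then (11) and (13) give $\mathbb E|R(t)|=o(T)$.

Fix $\alpha\in(0,1]$ and take $t=\lceil\alpha T\rceil$. The constraint violation and the excess cost of $\bar\mu(t)$ both vanish in probability. By compactness, so does the distance from $X(t)/t$ to $\mathcal Y$. In particular,
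$$\Psi(N(t)/T)\le\sqrt\alpha\,\Psi^*+o_P(1).\tag{15}$$

*Step 3: Selection.* If $\Psi^*=0$, then $\mathcal Y=\{0\}$ and we are done. Otherwise, the Cauchy–Schwarz inequality gives
$$\sum_e\frac{u_ey^*_e}{\sqrt{N_e}}\ge\frac{(\Psi^*)^2}{\Psi(N)} .$$
Take $t=T$ in (11), use (14), and divide by $\sqrt{TL_T}$. The terms of order $\nu$ and $T/\nu$ vanish by the assumption on $\nu$. Since $L_{\lceil\alpha T\rceil}/L_T\to1$ for each $\alpha$, Fatou's lemma and (15) yield
$$2\liminf_{T\to\infty}\mathbb E\,\Psi(X(T)/T)\ge\int_0^1\frac{\Psi^*}{\sqrt\alpha}\,d\alpha=2\Psi^* .$$
Every subsequential limit law of $X(T)/T$ is supported on $\mathcal Y$ and gives $\Psi$ a mean of at least $\Psi^*$. It is therefore the point mass at $y^*$. Since $|N_e(T)-X_e(T)|\le1$ and $\mathbb P[\mathcal G]\to1$, the theorem follows. ∎
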